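# The Critical Gain of Close-loop Control for Nonlinear Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Close-loop control defends a trained neural network by pulling its hidden states towards the sets occupied by clean data. In a stable linear network, a pull of any strength removes the off-manifold part of a perturbation exponentially fast. We ask how strong the pull must be in a stable nonlinear network, and whether a weak pull can do harm. For networks whose sub-networks are all $L$-Lipschitz, with linear or convex embeddings, we determine exactly how far from the data layer-wise control can leave the state, at every depth. The answer has a phase transition at the control regularization

$$c_*(L)=\frac1L\sqrt{\frac{L+1}{L-1}}\;\exp\left(\frac{\arcsin(1/L)}{\sqrt{L^2-1}}\right).$$

Below $c_*$, every such network returns to the data exponentially fast. Above it, the controller can create an exponentially large error in a network that was robust without control. The gain $1/(1+c_*)$ is also the exact threshold for all deterministic controllers that observe the states but not the layers. Globally optimal control has no such transition: its worst-case error amplification is $\Theta\big(L(1+\min\{\sqrt c,L^2\})\big)$, independently of depth and width.

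## 1 Introduction

Small input perturbations can change the prediction of a deep neural network. Chen, Li and Zhang (2021) proposed to correct them during inference. Their close-loop control neural network (CLC-NN) treats the layers $f_t$ as a dynamical system and adds a control before each layer:

$$\bar x_{t+1}=f_t(\bar x_t+u_t),\qquad \bar x_0=x_0+z,\qquad t=0,\dots,T-1. \tag{1}$$

Here $x_0$ is a clean input and $z$ is a perturbation. The clean states of layer $t$ lie in a set $M_t$, such as a principal component subspace. The running loss in their error analysis is, up to a factor $1/2$,

$$\mathcal L_t=\operatorname{dist}(\bar x_t+u_t,M_t)^2+c\|u_t\|^2,\qquad c>0. \tag{2}$$

Minimizing each $\mathcal L_t$ separately gives *layer-wise control*. It moves the state a fraction $\eta=1/(1+c)$ of the way to $M_t$. For orthogonal linear layers, the off-manifold error then decays like $\alpha^t$, where $\alpha=c/(1+c)$.

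This suggests that the regularization $c$ only sets the speed of recovery. We examine that suggestion for nonlinear layers:

*If a network already amplifies perturbations by at most a factor $L$, how strong must the control be to bring its state back to the data? Can a weaker control make the network less robust?*

### 1.1 Paper Contributions

- **An exact error formula.** We find the largest distance from the data that layer-wise control can leave, for every $L$, $c$ and $T$ (Theorem 1). The bound needs neither smooth layers nor small perturbations. It decays with depth exactly when $c<c_*(L)$.
- **A limit on feedback.** No deterministic controller that is blind to the layers can guarantee recovery with a gain of at most $1/(1+c_*)$, even if it is nonlinear and has memory (Theorem 2). Layer-wise control therefore has the best possible threshold.
- **The role of optimal control.** Minimizing the total running loss is stable for every $c$. We determine its worst-case error up to absolute constants (Theorem 3).

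## 2 Related Works

**Close-loop Control of Neural Networks.** Chen et al. (2021) bound the error of layer-wise control for linear layers and embeddings. Chen et al. (2022) extend the estimate to smooth nonlinear networks by linearizing about the clean trajectory. Chen et al. (2024) compute the error of optimal control for orthogonal layers, and deploy the resulting model-independent controller on language models. Skifstad et al. (2026) bound the tracking error of linear-quadratic activation steering in terms of the linearized closed loop and the accumulated linearization error. These analyses are linear or perturbative. The transition found here does not occur in linear networks.

**Limits of Feedback.** Xie and Guo (2000) found the critical Lipschitz constant $3/2+\sqrt2$ for stabilizing an unknown scalar system. Theorem 2 is in the same spirit, but concerns a different obstruction. Our uncontrolled system is already stable, and the limited resource is the gain.

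**Tools.** Measuring distance by a supremum over future iterates is a standard device for uniformly Lipschitz maps (Goebel and Kirk, 1973). Shortest paths that avoid growing discs consist of segments and logarithmic spirals (van den Berg and Overmars, 2007). We reduce the control problem to a path problem of this kind, and prove the required inequality directly. Our examples use the extension formula of McShane (1934) and the logarithmic twists familiar from John (1961). The upper bound in Theorem 3 uses a value-function argument from predictive control (Grimm et al., 2005; Grüne, 2009).

## 3 The Close-loop Control Framework for Stable Networks

All norms are Euclidean unless stated otherwise, and the widths are arbitrary. Write $F_{s,t}=f_{t-1}\circ\dots\circ f_s$, with $F_{t,t}$ the identity. Fix $L>1$.

**Stable Networks.** A network is *$L$-stable* if every sub-network $F_{s,t}$ is $L$-Lipschitz. Without control, its output error is at most $L\|z\|$ at any depth. The product of the Lipschitz constants of its layers may be much larger than $L$.

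**Embedding Sets.** The sets $M_0,\dots,M_T$ are nonempty and closed, with $f_t(M_t)\subset M_{t+1}$. The clean trajectory is $x_t=F_{0,t}(x_0)$, where $x_0\in M_0$. We write

$$d_t=\operatorname{dist}(\bar x_t,M_t).$$

The differences $F_{t,T}(\bar x_t+u_t)-F_{t,T}(\bar x_t)$ sum to $\bar x_T-F_{0,T}(\bar x_0)$. Hence any controls satisfy

$$d_T\le\|\bar x_T-x_T\|\le L\Big(\|z\|+\sum_{t<T}\|u_t\|\Big). \tag{3}$$

**Controllers.** Layer-wise control is $u_t=\eta(\Pi_t\bar x_t-\bar x_t)$, where $\Pi_t$ selects a nearest point of $M_t$. *Optimal control* is any global minimizer of $\sum_{t<T}\mathcal L_t$. One exists by continuity and coercivity.

For linear layers and subspaces $M_t$, induction shows that layer-wise control satisfies $\bar x_t-\alpha^tF_{0,t}\bar x_0\in M_t$. Thus $d_T\le L\alpha^Td_0$ for every $c$.

**Intuition.** A nonlinear network can turn a correction around. In the plane, let every $M_t$ be the line $\{p_1=0\}$, and start at $(a,0)$ with $a>0$. The first control moves the state to $o=(\alpha a,0)$.

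Let $S$ rotate the circle of radius $r$ about $o$ by an angle depending on $r$. The angle is $\pi$ for $r\le(1-\alpha^2)\alpha a$, zero for $r\ge\alpha a$, and affine in $\log r$ in between. Up to rotations, the derivative of $S$ is a shear of size at most $\kappa=\pi/\log\frac1{1-\alpha^2}$. So $S$ and $S^{-1}$ are $(1+\kappa)$-Lipschitz.

Use the three layers $S,\mathrm{id},S^{-1}$. The next two controls move the state from $o$ to $(\alpha^3a,0)$. The last layer reverses this displacement and outputs $(\alpha(2-\alpha^2)a,0)$. For $c\ge2$, this is farther from the data than the starting point. Stacking rescaled blocks gives exponential growth.

The stacked network computes the identity when uncontrolled. Its layers are invertible, preserve area and fix the data. It is $(1+\kappa)^2$-stable, and $\kappa\to0$ as $c\to\infty$.

## 4 Error Analysis for Layer-wise Control

We now determine exactly how far this effect can go. Put

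$$k=\sqrt{L^2-1},\qquad \psi=\arccos(1/L),\qquad h(s)=k\,e^{s/k}\sin s.$$

Since $h'(s)=Le^{s/k}\sin(s+\psi)$, the function $h$ is strictly increasing on $[0,\pi-\psi]$. Let $\omega>0$ be the largest point of this interval with $h(\omega)\le(L-1)c$. Define

$$\lambda=\lambda(L,c)=\frac{c+h(\omega)}{c+h(\omega)+\cos\omega-k\sin\omega}. \tag{4}$$

**Theorem 1.** *For every $L$-stable network with convex embedding sets, and every perturbation, layer-wise control satisfies*

$$d_t\le L\alpha\,\lambda^{t-1}d_0,\qquad 1\le t\le T. \tag{5}$$

*For every $T\ge1$ and $\epsilon>0$, equality holds at $t=T$ for some $L$-stable network on $\mathbb R^2$ and some perturbation with $\|z\|=d_0=\epsilon$. In this network all $M_t$ equal one line, and each layer maps that line onto itself.*

*For every $L'\in(1,L)$, there is also such a network whose layers are ReLU blocks and which has $d_T\ge L'\alpha\,\lambda(L',c)^{T-1}\epsilon$.*

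The sign of $\lambda-1$ is that of $k\sin\omega-\cos\omega$, hence that of $\omega-\arcsin(1/L)$. Also $h(\arcsin(1/L))=(L-1)c_*(L)$. Combining these facts with (3), the identity $\|u_t\|=\eta d_t$ and the continuity of $c_*$ gives the transition.

**Corollary 1.** *For layer-wise control of $L$-stable networks with convex embedding sets:*

1. *If $c<c_*(L)$, then $\lambda<1$, and at every depth*
$$\|\bar x_T-x_T\|\le L\Big(1+\eta+\frac{L\alpha\eta}{1-\lambda}\Big)\|z\|.$$
2. *If $c=c_*(L)$, then $d_T/d_0$ is bounded but need not decay.*
3. *If $c>c_*(L)$, then $\|\bar x_T-x_T\|/\|z\|$ can be exponential in $T$, even for ReLU blocks and linear embeddings.*

Appendix A contains the proof. We note three further points.

- **The orthogonal case is recovered.** For fixed $c$, we have $\lambda\to\alpha$ as $L\downarrow1$.
- **Weak control can be entirely harmful.** For fixed $L$, we have $\lambda=1+L/c+O(c^{-2})$ as $c\to\infty$. Each correction is reversed and magnified by $L$.
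- **Exact embeddings are not essential.** Suppose that $f_t(M_t)$ only lies within distance $\delta$ of $M_{t+1}$. If $c<c_*$, then (5) holds with the extra term $L\delta/(1-\lambda)$.

## 5 The Critical Gain of Feedback

One might try to avoid the transition by correcting in another direction, or by filtering past residuals. Call a controller *blind* if $u_t$ is a deterministic function of $L$, $T$, the embedding sets and the observed states $\bar x_0,\dots,\bar x_t$. It has *gain at most $\eta$* if always

$$\|u_t\|\le\eta\max_{s\le t}d_s.$$

It *heals* a class of networks if $d_T\le\varepsilon_Td_0$ for all networks in the class and all inputs, where $\varepsilon_T\to0$.

**Theorem 2.** *Let $\eta\in(0,1)$ and $\eta_*(L)=1/(1+c_*(L))$. Some blind controller of gain at most $\eta$ heals the $L$-stable networks with convex embedding sets if and only if $\eta>\eta_*(L)$.*

*More precisely, take any blind controller of gain at most $\eta_*(L)$, any $T$ and any $\epsilon>0$. There is an $L$-stable network on $\mathbb R^2$, with every $M_t$ equal to one line, on which $d_0=\epsilon$ and $\bar x_0=\bar x_1=\dots=\bar x_T$.*

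The next statement shows what blindness and convexity each contribute.

**Proposition 1.** *Consider $L$-stable networks with arbitrary closed embedding sets.*

1. *For every $\eta\in(0,1)$, a controller that knows the layers can achieve $d_T\le L(1-\eta/L)^Td_0$ with gain at most $\eta$.*
2. *Under layer-wise control, the supremum of $d_T/d_0$ is $L\alpha\min\{L\alpha,1+L\eta\}^{T-1}$. The critical gain of this controller is therefore $1-1/L$.*

Appendix B contains both proofs. The condition $\eta>1-1/L$ is the one obtained by multiplying the estimates for single layers. It cannot be improved for general sets. For convex sets and $L\downarrow1$, the true threshold is exponentially smaller:

$$\eta_*(L)\sim\frac{ek}{2}\,e^{-\pi/(2k)},\qquad\text{whereas}\qquad 1-\frac1L\sim\frac{k^2}{2}.$$

Table 1 evaluates both thresholds.

**Table 1: Critical gain of layer-wise control.**

| $L$ | 1.01 | 1.1 | 1.5 | 2 | 5 |
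|---|---|---|---|---|---|
| Linear layers, subspaces | 0 | 0 | 0 | 0 | 0 |
| Nonlinear layers, subspaces or convex sets | $3.0\times10^{-6}$ | 0.0195 | 0.259 | 0.460 | 0.797 |
| Nonlinear layers, closed sets | 0.0099 | 0.0909 | 0.333 | 0.500 | 0.800 |

## 6 Error Analysis for Optimal Control

The full CLC-NN objective couples all layers, so its minimizer is not blind.

**Theorem 3.** *Let $K=\min\{\sqrt c,L^2\}$ and $G=K\sqrt c$. For every $L$-stable network with closed embedding sets, every optimal control satisfies*

$$\|\bar x_T-x_T\|\le3L(1+K)\|z\|,\qquad d_T\le L\sqrt G\Big(\frac G{1+G}\Big)^{(T-1)/2}d_0. \tag{6}$$

*Conversely, for every $L>1$ and $c>0$, there are an $L$-stable network of ReLU blocks on $\mathbb R^4$, with linear embeddings, and a perturbation $z\ne0$ for which every optimal control gives*

$$\|\bar x_T-x_T\|\ge2^{-16}L(1+K)\|z\|.$$

Appendix C contains the proof. The numerical constants are not optimized.

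- **Optimizing across layers removes the transition.** The amplification is $O(L^3)$ for every $c$, and this order is attained when $c\ge L^4$. For $c>c_*$, this gives an exponential worst-case separation between the two methods that Chen et al. (2021, Appendix C) compare experimentally.
- **Neither controller dominates in output error.** Optimal control always has a total running loss no larger than that of layer-wise control. But on the network that proves the lower bound for large $K$, layer-wise control has zero output error.

## 7 Conclusion

We have determined how strong close-loop control must be to heal a stable nonlinear network. A blind controller needs a gain above $\eta_*(L)$, and layer-wise control succeeds at every such gain. Below it, layer-wise control can cause exponential error growth, while optimal control remains stable.

These are worst-case results, and they do not say how often trained networks reverse a correction. The exact thresholds for invertible layers and for randomized controllers remain open. Theorem 3 concerns global minimizers, which an iterative solver need not find.

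## Appendix A: Error Estimation for Layer-wise Control

**Preliminaries.** Write $\mathbf e_\phi=(\cos\phi,\sin\phi)$, and recall that $\cos\psi=1/L$ and $\sin\psi=k/L$. Set

$$\theta=\pi-\psi-\omega,\qquad m=\alpha+\eta h(\omega),$$
$$\beta=L\eta\cos\theta=\eta(k\sin\omega-\cos\omega),\qquad \ell=m-\beta.$$

Then $\lambda=m/\ell$. The definition of $\omega$ gives $m\le L\alpha$, with equality unless $\omega=\pi-\psi$. Lemma 2 will show that $\ell>0$.

Call a curve $\gamma:[0,\ell']\to$ (state space of layer $t$) *admissible* if it ends in $M_t$ and $F_{t,s}\circ\gamma$ is 1-Lipschitz for all $t\le s\le T$. Let $D_t(p)$ be the infimum of the durations $\ell'$ of admissible curves starting at $p$.

**Lemma 1.** *For every point $p$ of layer $t$:*

1. *$\operatorname{dist}(p,M_t)\le D_t(p)\le L\operatorname{dist}(p,M_t)$.*
2. *$D_{t+1}(f_t(p))\le D_t(p)$, if $t<T$.*
3. *If $\gamma$ is admissible with duration $\ell'$, then $D_t(p)\le\ell'-\sigma+L\|\gamma(\sigma)-p\|$ for all $\sigma\in[0,\ell']$.*

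*Proof.* Admissible curves are 1-Lipschitz. A segment traversed at speed $1/L$ has a 1-Lipschitz image under every $F_{t,s}$. These two facts give (1). The image of an admissible curve under $f_t$ is admissible, which gives (2). For (3), follow a segment from $p$ to $\gamma(\sigma)$ at speed $1/L$, and then follow the rest of $\gamma$. ∎

The layers cannot increase $D_t$, so it remains to find the effect of one control step. We first construct the extremal curve.

**Lemma 2.** *Let $x=(\eta,0)$ and $M=\{p\in\mathbb R^2:p_1=-\alpha\}$. There is a unit-speed $C^1$ curve $\gamma:[0,\ell]\to\mathbb R^2\setminus\{0\}$ from $x$ to $M$ such that, for all $\sigma,\sigma'$,*

$$\sigma+\beta\le L\|\gamma(\sigma)\|, \tag{7}$$
$$|\sigma-\sigma'|\le L\|\gamma(\sigma)-\gamma(\sigma')\|, \tag{8}$$
$$\ell-\sigma\le L\operatorname{dist}(\gamma(\sigma),M). \tag{9}$$

*Proof.* The curve has three pieces.

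*A segment.* Leave $x$ in the direction $\mathbf e_{\theta+\psi}$ for time $\sigma_1=\eta\sin\theta/\sin\psi$. Since

$$\sin\psi\,\mathbf e_0+\sin\theta\,\mathbf e_{\theta+\psi}=\sin\omega\,\mathbf e_\theta,$$

this piece ends at $r_1\mathbf e_\theta$, where $r_1=\eta\sin\omega/\sin\psi>0$. It avoids the origin because $\theta<\pi$. Along it, $L\langle\gamma(\sigma),\mathbf e_\theta\rangle=\sigma+\beta$. Thus (7) holds, with equality at $\sigma_1$.

*A spiral.* Follow $r_1e^{(\phi-\theta)/k}\mathbf e_\phi$ for $\theta\le\phi\le\pi-\psi$. The unit tangent is $\mathbf e_{\phi+\psi}$, so $\|\gamma\|$ increases at rate $1/L$. Equality in (7) persists. The final radius is

$$r_2=r_1e^{\omega/k}=\frac{\eta Lh(\omega)}{k^2}\le\frac{L\alpha}{L+1}.$$

*A second segment.* The first coordinate is now $-r_2/L>-\alpha$. Continue in the direction $\mathbf e_\pi$ until reaching $M$. The polar angle stays in $[\pi-\psi,\pi)$, so $\|\gamma\|$ increases at rate at least $1/L$. This proves (7). The total length is

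$$(Lr_2-\beta)+(\alpha-r_2/L)=\alpha+\eta h(\omega)-\beta=\ell.$$

Inequality (8) is clear if both times are at most $\sigma_1$. If both are at least $\sigma_1$, it follows from the growth rate of $\|\gamma\|$. Suppose $\sigma<\sigma_1<\sigma'$, and let $\phi\in[\theta,\pi]$ be the polar angle of $\gamma(\sigma')$. The function

$$A(s)=L\langle\gamma(s),\mathbf e_\phi\rangle-s-\beta$$

is affine on $[0,\sigma_1]$. It has $A(0)=L\eta(\cos\phi-\cos\theta)\le0$ and $A(\sigma_1)\le Lr_1-\sigma_1-\beta=0$. Hence $A(\sigma)\le0$, while $A(\sigma')\ge0$ by (7). Subtracting gives (8).

Finally, the tangent angle is nondecreasing in $[0,\pi]$, so the first coordinate $\gamma_1$ is concave. The concave function $L(\gamma_1(\sigma)+\alpha)-(\ell-\sigma)$ vanishes at $\ell$. At $0$ it equals $L-m+\beta\ge L-L\alpha-L\eta=0$. It is therefore nonnegative, which proves (9). ∎

The next lemma shows that no curve does worse, in any dimension.

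**Lemma 3.** *Let $M$ be closed and convex, with projection $\Pi$. Let $\operatorname{dist}(x,M)=1$ and $q=x+\eta(\Pi x-x)$. Let $\gamma$ be a 1-Lipschitz curve on $[0,\ell']$ from $x$ to $M$. Suppose that $0\le m'\le L\alpha$ and*

$$m'\le\ell'-\sigma+L\|\gamma(\sigma)-q\|\qquad\text{for all }\sigma\in[0,\ell'].$$

*Then $m'\le\lambda\ell'$.*

*Proof.* *Step 1: reduction to a half-plane.* Put $\nu=x-\Pi x$. The map

$$p\mapsto\big(\langle p-q,\nu\rangle,\ \|p-q-\langle p-q,\nu\rangle\nu\|\big)$$

is 1-Lipschitz and preserves distance to $q$. We may thus assume that $\gamma$ lies in the closed upper half-plane, with $q=0$ and $\gamma(0)=(\eta,0)$. Convexity of $M$ gives $\gamma_1(\ell')\le-\alpha$.

Extend $\gamma$ beyond $\ell'$ at unit speed in the direction $\mathbf e_\pi$, and put $\beta'=m'-\ell'$. For all $\sigma\ge0$,

$$\sigma+\beta'\le L\|\gamma(\sigma)\|,\qquad \sigma+\beta'+\gamma_1(\sigma)\le m'-\alpha. \tag{10}$$

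The first inequality is the hypothesis when $\sigma\le\ell'$. Afterwards it follows from $L\|\gamma(\sigma)\|\ge L(\alpha+\sigma-\ell')\ge m'+\sigma-\ell'$. The second holds because $\sigma+\gamma_1(\sigma)$ is nondecreasing, and is constant after $\ell'$.

*Step 2: the cost of going around $q$.* For $\phi\in[\theta,\pi-\psi]$, let $\tau(\phi)$ be the first time that $\gamma$ meets the closed ray $\{r\mathbf e_\phi:r\ge0\}$. The curve starts at polar angle $0$, and its polar angle tends to $\pi$. Each closed ray separates smaller angles from larger ones in the half-plane. Hence $\tau$ is finite and nondecreasing.

Write $\gamma(\tau(\phi))=r(\phi)\mathbf e_\phi$ and define

$$w(\phi)=\tau(\phi)+\beta'-r(\phi)/L.$$

The first inequality in (10) gives $w(\phi)\le k^2r(\phi)/L$. For $\delta>0$ with $\phi+\delta\le\pi-\psi$, project the displacement between two hitting times onto $\mathbf e_{\phi+\delta+\psi}$. This gives

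$$\tau(\phi+\delta)-\tau(\phi)\ge r(\phi+\delta)\cos\psi-r(\phi)\cos(\psi+\delta).$$

Since $\cos\psi-\cos(\psi+\delta)\ge0$, we obtain

$$
\begin{aligned}
w(\phi+\delta)&\ge w(\phi)+r(\phi)\big(\cos\psi-\cos(\psi+\delta)\big)\\
&\ge\Big(1+\frac L{k^2}\big(\cos\psi-\cos(\psi+\delta)\big)\Big)w(\phi).
\end{aligned}
$$

The factor in front of $w(\phi)$ is positive and equals $1+\delta/k+O(\delta^2)$. Iterate with $\delta=\omega/n$ and let $n\to\infty$. Whatever the sign of $w(\theta)$, we get

$$w(\pi-\psi)\ge e^{\omega/k}w(\theta).$$

The second inequality in (10) gives $w(\pi-\psi)\le m'-\alpha$. Projecting $\gamma(\tau(\theta))-\gamma(0)$ onto $\mathbf e_{\theta+\psi}$ gives $w(\theta)\ge\beta'+\eta\cos\omega$. Together these yield

$$\ell'\ge(1-e^{-\omega/k})\,m'+b,\qquad b=\eta\cos\omega+\alpha e^{-\omega/k}. \tag{11}$$

*Step 3: comparison with $(m,\ell)$.* The pair $(m,\ell)$ gives equality in (11), because

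$$e^{-\omega/k}(m-\alpha)=\eta k\sin\omega=\beta+\eta\cos\omega.$$

Moreover, $h(\omega)\le(L-1)c$ implies $ce^{-\omega/k}\ge(L+1)\sin\omega/k\ge\sin\omega/k$. Therefore

$$b\ge\eta\Big(\cos\omega+\frac{\sin\omega}k\Big)=\frac{\eta L}k\sin(\omega+\psi)\ge0.$$

If $m'\le m$, replace $b$ by $bm'/m$ in (11) to obtain $\ell'\ge m'\ell/m$.

If $m'>m$, then $m<L\alpha$, so $\omega=\pi-\psi$ and $\beta=L\eta$. The hypothesis at $\sigma=0$ now gives $\ell'\ge m'-\beta\ge m'(1-\beta/m)=m'\ell/m$. ∎

**Proof of Theorem 1.**

*Upper bound.* Let $q_t=\bar x_t+u_t$. Lemma 1 gives $D_t(q_t)\le L\alpha d_t$. If $d_t>0$, take any admissible curve from $\bar x_t$, and rescale space and time by $1/d_t$. By part 3 of Lemma 1, Lemma 3 applies with $m'=D_t(q_t)/d_t$. Taking the infimum over curves gives

$$D_{t+1}(\bar x_{t+1})\le D_t(q_t)\le\lambda D_t(\bar x_t).$$

This is trivial if $d_t=0$. Since $D_1(\bar x_1)\le L\alpha d_0$ and $d_t\le D_t(\bar x_t)$, estimate (5) follows.

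If $f_t(M_t)$ is only within $\delta$ of $M_{t+1}$, append a segment to each image curve. Part 2 of Lemma 1 then holds with the extra term $L\delta$. This proves the remark on inexact embeddings.

*An extremal network.* Take $x$, $M$ and $\gamma$ from Lemma 2. Layer-wise control sends $x$ to $q=0$. For $s\ge0$ and $p\in\mathbb R^2$, define

$$\Gamma(s)=\gamma(\ell-\min\{s,\ell\}),$$
$$g(p)=\min\Big\{L\operatorname{dist}(p,M),\ \min_{0\le s\le\ell}\big(s+L\|p-\Gamma(s)\|\big)\Big\}. \tag{12}$$

The map $\Gamma$ is 1-Lipschitz, with $\Gamma(0)\in M$ and $\Gamma(s)=x$ for $s\ge\ell$. The function $g$ is nonnegative, $L$-Lipschitz and zero on $M$. Inequalities (8) and (9) give the first relation below. Inequality (7) and $m\le L\alpha$ give the second:

$$g(\Gamma(s))=\min\{s,\ell\},\qquad g(q)\ge m. \tag{13}$$

Translate the whole configuration so that $\Gamma(0)=0$. Then $M=\{p_1=0\}$, and we take $M_t=M$. Put $a_t=\epsilon L\alpha\lambda^{t-1}/\ell$. For $1\le t<T$, set

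$$\Gamma_t(s)=a_t\Gamma(s/a_t),\qquad g_t(p)=a_tg(p/a_t).$$

Also set $g_0(p)=L|p_1|$ and $\Gamma_T(s)=(s,0)$. The layers are

$$f_t=\Gamma_{t+1}\circ g_t.$$

They map $M$ into $M$. For $s<t$,

$$F_{s,t}=\Gamma_t\circ(g_{t-1}\circ\Gamma_{t-1})\circ\dots\circ(g_{s+1}\circ\Gamma_{s+1})\circ g_s. \tag{14}$$

By (13), every factor except $g_s$ is 1-Lipschitz. The network is therefore $L$-stable.

Take $x_0=0$ and $z=(\epsilon,0)$. Then $g_0(q_0)=a_1\ell$. Suppose that $g_{t-1}(q_{t-1})\ge a_t\ell$, with $t<T$. Then $\bar x_t=a_tx$ and $q_t=a_tq$, so $g_t(q_t)\ge a_tm=a_{t+1}\ell$. By induction,

$$d_T\ge a_T\ell=L\alpha\lambda^{T-1}\epsilon.$$

*Making the layers onto on $M$.* Replace $g_t$ by $\min\{g_t,(R-|p_2|)_+\}$, and add $\big(0,\operatorname{sgn}(p_2)(|p_2|-R)_+\big)$ to $f_t$. Choose $R$ so large that neither change affects the points $q_t$ or the bounded curves $\Gamma_1,\dots,\Gamma_{T-1}$. Both the clean and the controlled trajectory are unchanged, and now $f_t(M)=M$.

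On the strip $|p_2|\le R$, formula (14) still holds. On each of the two remaining closed half-planes, $F_{s,t}$ is 1-Lipschitz. Thus $F_{s,t}$ is $L$-Lipschitz on the plane.

*ReLU blocks.* Fix $L'<L''<L$ and take the curve of Lemma 2 for $L'$. Replace it by a fine piecewise linear interpolant. The interpolant is 1-Lipschitz and has the same endpoints. Because $\gamma$ is $C^1$, the difference of the two curves has an arbitrarily small Lipschitz constant. Since $\gamma$ also avoids $q$, the interpolant satisfies (7)–(9) with $L''$ on the right-hand sides.

In (12), replace $L\|\cdot\|$ by a polygonal norm lying between $L''\|\cdot\|$ and $L\|\cdot\|$. Then (13) holds with the values of $m$ and $\ell$ belonging to $L'$. The construction above gives an $L$-stable network with $d_T\ge L'\alpha\lambda(L',c)^{T-1}\epsilon$.

Minimizing a convex polyhedral function over one bounded variable gives a convex polyhedral function. So all layers are now continuous and piecewise affine, with finitely many pieces. Every such map is computed exactly by a finite ReLU network (Arora et al., 2018, Theorem 2.1). ∎

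## Appendix B: Proofs for the Critical Gain

**Proof of Theorem 2.** If $\eta>\eta_*$, then layer-wise control with $c=1/\eta-1<c_*$ heals by Theorem 1.

For the converse, use Lemma 2 with $c=c_*$, in its original coordinates. Then $\theta=\pi/2$, $\beta=0$ and $\ell=m=L\alpha$. Define $\Gamma$ and $g$ by (12). We claim that

$$\|y-x\|\le\eta_*\ \text{ and }\ y_2\le0\quad\Longrightarrow\quad g(y)\ge\ell. \tag{15}$$

Such a point has $y_1\ge0$, so $L\operatorname{dist}(y,M)\ge L\alpha=\ell$. It remains to show that $L\|\gamma(\sigma)-y\|\ge\sigma$ for all $\sigma$.

- On the first segment, $\gamma_2(\sigma)=\sigma/L$. The inequality follows from $y_2\le0$.
- Afterwards, $\gamma_1\le0\le\gamma_2$, so $\langle\gamma(\sigma),y\rangle\le0$. By (7), $L\|\gamma(\sigma)-y\|\ge L\|\gamma(\sigma)\|\ge\sigma$.

This proves (15). Reflection in the first coordinate axis preserves $x$ and $M$. The reflected pair $(\Gamma,g)$ satisfies (15) with $y_2\ge0$ in place of $y_2\le0$.

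Translate by $(\alpha,0)$ and scale by $\epsilon$. Then $M=\{p_1=0\}$ and $x=(\epsilon,0)$. Take $M_t=M$, and let $u_t$ be the controller's response to the constant history $x,\dots,x$. The gain condition gives $\|u_t\|\le\eta_*\epsilon$.

For $t<T$, let $(\Gamma_t,g_t)$ be the rescaled pair if the second coordinate of $u_t$ is nonpositive, and its reflection otherwise. Choose either curve for $\Gamma_T$, and put $f_t=\Gamma_{t+1}\circ g_t$. This network maps $M$ into $M$ and is $L$-stable by (14). By (15), $g_t(x+u_t)\ge\epsilon\ell$, and hence $f_t(x+u_t)=x$.

The controller is blind, so by induction it produces exactly these controls when started at $x$. The state never moves. ∎

**Proof of Proposition 1.** Lemma 1 does not use convexity.

(1) By the Arzelà–Ascoli theorem, the infimum defining $D_t(\bar x_t)$ is attained. Let the control move the state along a minimizing curve for time $\eta d_t$. Then $\|u_t\|\le\eta d_t$, and

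$$D_{t+1}(\bar x_{t+1})\le D_t(\bar x_t)-\eta d_t\le(1-\eta/L)D_t(\bar x_t).$$

Part 1 of Lemma 1 completes the estimate.

(2) Lemma 1 gives both $D_t(q_t)\le L\alpha d_t$ and $D_t(q_t)\le D_t(\bar x_t)+L\eta d_t$. Since $d_t\le D_t(\bar x_t)$, the upper bound follows as in Theorem 1.

For sharpness, work on $\mathbb R$ with $0<\delta<1-1/L$. Take $M=\{0,2-\delta\}$, $x=1$, $\ell=1$ and $\Gamma(s)=\min\{s,1\}$. Define $g$ by (12). Then $g(\Gamma(s))=\min\{s,1\}$. The control sends $x$ to $q=1+\eta(1-\delta)$, and

$$g(q)=\min\{L\alpha(1-\delta),\ 1+L\eta(1-\delta)\}.$$

Repeat the extremal construction with $g(q)$ in place of both $m$ and $\lambda$. Use $M_t=a_tM$ for $0<t<T$, and $M_0=M_T=\{0\}$. This gives $d_T=L\alpha\,g(q)^{T-1}d_0$. Now let $\delta\to0$. ∎

## Appendix C: Error Estimation for Optimal Control

**Preliminaries.** Along an optimal trajectory, write $V_t=\sum_{s=t}^{T-1}\mathcal L_s$, with $V_T=0$. Every tail of an optimal control is optimal from the state where it starts. Recall that $G=\min\{c,L^2\sqrt c\}$.

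**Lemma 4.** *We have $V_0\le Gd_0^2$ and $V_t\le(1+G)\mathcal L_t$ for $t<T$.*

*Proof.* Put $\rho_t=\operatorname{dist}(\bar x_t+u_t,M_t)$. We compare with two other controls.

The first jumps to $M_t$ and then does nothing. It gives $V_t\le cd_t^2$. By Cauchy–Schwarz,

$$cd_t^2\le c(\|u_t\|+\rho_t)^2\le(1+c)\mathcal L_t.$$

For the second, take a point $y$ of layer $t$, a nearest point $p\in M_t$, and $t'\in\{t,t+1\}$. Put $\zeta=\sqrt c/(1+\sqrt c)$. Starting from $F_{t,t'}(y)$, choose the state after control at layer $t'+j$ to be

$$F_{t,t'+j}\big(p+\zeta^{j+1}(y-p)\big),\qquad j\ge0.$$

By stability and invariance of the embedding sets, the total cost is at most

$$L^2\|y-p\|^2\,\frac{\zeta^2+c(1-\zeta)^2}{1-\zeta^2}=\frac{2c}{1+2\sqrt c}\,L^2\|y-p\|^2\le L^2\sqrt c\,\|y-p\|^2.$$

The choice $t=t'=0$ and $y=\bar x_0$ gives $V_0\le L^2\sqrt c\,d_0^2$. The choice $t'=t+1$ and $y=\bar x_t+u_t$ gives $V_t\le\mathcal L_t+L^2\sqrt c\,\rho_t^2\le(1+L^2\sqrt c)\mathcal L_t$. ∎

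**Proof of Theorem 3.**

*Upper bound.* Since $\mathcal L_t=V_t-V_{t+1}$, Lemma 4 gives $V_{t+1}\le\frac G{1+G}V_t$. Together with $d_T\le L\rho_{T-1}\le L\sqrt{V_{T-1}}$, this proves the second estimate in (6). If $V_t>0$, then

$$\sqrt c\,\|u_t\|\le\sqrt{\mathcal L_t}\le\sqrt{1+G}\,\frac{\mathcal L_t}{\sqrt{V_t}}\le2\sqrt{1+G}\,\big(\sqrt{V_t}-\sqrt{V_{t+1}}\big).$$

If $V_t=0$, then $u_t=0$. Summing over $t$ gives

$$\sum_{t<T}\|u_t\|\le2\sqrt{G(1+G)/c}\;d_0\le2\sqrt{1+K^2}\;\|z\|.$$

The first estimate in (6) now follows from (3).

*Lower bound for small $K$.* Let every $M_t$ be the first coordinate axis of $\mathbb R^4$. If $K<2^{15}$, take $T=1$, $f_0=L\cdot\mathrm{id}$ and a nonzero $z\in M_0$. The optimal control is zero, and the error is $L\|z\|\ge2^{-16}L(1+K)\|z\|$.

*The network for large $K$.* Suppose $K\ge2^{15}$ and put $N=L/4$, so that $N>45$. Choose a multiple $T$ of 16 with

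$$K\sqrt c/1024\le T\le K\sqrt c/512.$$

For $(\xi,s)\in\mathbb R\times[0,1]$ and $t<T$, define

$$E_t(\xi,s)=\Big(\xi,\ 1-s,\ N\min\{s,1-s\},\ \min\big\{|\xi-t/\sqrt c|,\ N(1-s)\big\}\Big).$$

Also define

$$E_T(\xi,s)=(N\xi,0,0,0),\qquad H(p)=\Big(p_1,\ \operatorname{clip}_{[0,1]}\big(p_3/N+(1-2p_2)_+\big)\Big).$$

The third coordinate of $E_t$ makes a gradual return to the data expensive. The fourth then forces the controller to follow a moving value of $\xi$.

Checking $s\le1/2$ and $s\ge1/2$ separately shows that $H\circ E_t$ is the identity for $t<T$. The layers $f_t=E_{t+1}\circ H$ therefore satisfy $F_{j,t}=E_t\circ H$ for $j<t$. The map $H$ is $\sqrt5$-Lipschitz and each $E_t$ is $\sqrt3N$-Lipschitz, so the network is $L$-stable. Its layers are piecewise affine, hence ReLU blocks, and they map the first axis onto itself.

Take $x_0=0$ and $z=E_0(0,0)=(0,1,0,0)$. Then $x_T=0$. The controls $u_t=(1/\sqrt c,0,0,0)$ cost exactly 2 per layer. Every optimal control therefore has

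$$\sum_{t<T}\mathcal L_t\le2T\le c/256,\qquad\text{and so}\qquad\|u_t\|\le1/16.$$

*The optimal state stays away from the data.* Put $(\xi_0,s_0)=(0,0)$ and $(\xi_{t+1},s_{t+1})=H(\bar x_t+u_t)$, so that $\bar x_t=E_t(\xi_t,s_t)$. We show by induction that $s_t\le1/4$.

When $s_t\le1/4$, the second coordinate of $\bar x_t+u_t$ is at least $1/2$. Its third coordinate is $v_t=Ns_t+u_{t,3}$, so $Ns_{t+1}\le|v_t|$. Hence

$$(Ns_{t+1})^2-(Ns_t)^2\le2v_tu_{t,3}\le\frac{v_t^2+cu_{t,3}^2}{\sqrt c}\le\frac{\mathcal L_t}{\sqrt c}.$$

Summing over the layers up to $t$ gives $(Ns_{t+1})^2\le2T/\sqrt c\le L^2/256=N^2/16$. This completes the induction.

*The optimal state drifts.* Some layer $t\in[15T/16,T-1]$ has $\mathcal L_t\le32$. The fourth coordinate of $\bar x_t$ is then at most $\sqrt{32}+1/16<6$. Since $N(1-s_t)>6$, it follows that $\xi_t\ge t/\sqrt c-6$. By Cauchy–Schwarz,

$$|\xi_T-\xi_t|\le\sqrt{\frac T{16}\cdot\frac{2T}c}=\frac T{\sqrt{8c}}.$$

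Therefore

$$\xi_T\ge\frac T{2\sqrt c}-6\ge\frac K{2048}-6\ge\frac K{4096}.$$

The output error is $N\xi_T\ge2^{-14}LK\ge2^{-16}L(1+K)\|z\|$, as claimed.

On this same network, layer-wise control never changes the first coordinate. It gives $\xi_T=0$ and hence zero output error. ∎
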